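\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{H}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\OptCost}{\mathrm{OptCost}}
\newcommand{\LimCost}{\mathrm{LimCost}}
\newcommand{\OptLim}{\mathrm{OptLim}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Mul}{\mathrm{Mul}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cl}[1]{\overline{#1}}

\title{Optimal Limit-Cost in Robust Priced Timed Automata:\\ Three Clocks versus Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
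A robust priced timed automaton is a game in which a controller proposes delays and edges in order to reach a target at least cost, while a perturbator changes every delay by at most $\delta$. We study the cost as $\delta\to0$ under the excess semantics, where guards are checked before the perturbation. Bouyer, Markey, and Sankur proved the limit-strategy problem undecidable with $10$ clocks, and Guha, Krishna, Manasa, and Trivedi lowered this number to $5$. We show that $4$ clocks and prices in $\{0,1\}$ suffice, both for the limit-strategy problem and for the limit-value problem. In contrast, we show that with at most $3$ clocks the optimal limit-cost is rational or infinite and can be computed, provided that accumulated costs are bounded from below, as they are for non-negative prices. For such automata the limit-value problem therefore becomes undecidable at exactly $4$ clocks. The same holds for the limit-strategy problem when the strategy may depend on $\delta$.
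\end{abstract}

\section{Introduction}

Priced timed automata describe real-time systems that consume a resource at a rate depending on their current location. A cheapest way of reaching a target in such an automaton is an optimal schedule for the system. That schedule may, however, rely on delays that no device can produce exactly. Robust semantics account for this by adding an opponent, the \emph{perturbator}, who shifts each delay of the \emph{controller} by at most $\delta$. Under the \emph{conservative} semantics a guard has to hold after every possible shift. Under the \emph{excess} semantics it has to hold only for the delay that was proposed. Since $\delta$ is meant to be small, the quantity of interest is the cost that can be guaranteed as $\delta\to0$.

Bouyer, Markey, and Sankur introduced the excess semantics in~\cite{BMS12}, and showed that qualitative reachability is EXPTIME-complete. In~\cite{BMS13} they added prices and proved that the limit-strategy problem is undecidable with $10$ clocks, even for robust priced timed automata (RPTA), in which the perturbator owns no location. Guha, Krishna, Manasa, and Trivedi~\cite{GKMT15} obtained the same conclusion with $5$ clocks and prices in $\{0,1\}$. They also gave an algorithm for one-clock games without negative cycles, which requires a fixed $\delta$. To our knowledge, their bound of $5$ clocks for RPTA has not been improved.

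Other work concerns games in which the opponent owns locations. Without perturbation, their value problem is decidable with one clock~\cite{BLMR06,MPR22}. It is undecidable in general~\cite{BJM15}, and Guilmant, Ouaknine, and Vialard~\cite{GOV25} showed that two clocks suffice. With perturbation, Monmege, Parreaux, and Reynier~\cite{MPR24} compute the robust value of divergent games under the conservative semantics, and Bertrand, Gautrin, and Parreaux~\cite{BGP26} decide the robust value problem for one-clock games. These results do not locate the boundary for RPTA, where the opponent can act only through vanishing changes of delays.

We determine this boundary for the optimal limit-cost. Our first result is undecidability with $4$ clocks and prices in $\{0,1\}$. It holds for the limit-strategy problem of~\cite{BMS13,GKMT15}, and also for the problem of comparing the optimal limit-cost with a threshold. Our second result is that the optimal limit-cost of a $3$-clock RPTA is computable, as long as accumulated costs are bounded from below. The reason for the difference is that a vanishing perturbation can influence the future only when it separates two clocks whose fractional parts nearly agree. With three clocks, a single real parameter survives such a moment, and we show that the controller then never benefits from long plays.

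\section{Preliminaries}

Let $X$ be a finite non-empty set of \emph{clocks}. A \emph{valuation} is a point $\nu\in\Real^X$. We write $\nu+t$ for the result of adding $t$ to every clock, $\nu[Z{:=}0]$ for the result of setting the clocks of $Z\subseteq X$ to zero, and $\zero$ for the zero valuation. A \emph{guard} is a conjunction of constraints $x\bowtie k$ with $x\in X$, $k\in\Int$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

\begin{definition}[Priced timed automata]
A priced timed automaton $\A$ consists of a finite set $L$ of locations, an initial location $\ell_0\in L$, a finite set $L_T$ of targets disjoint from $L$, a set $X$ of clocks, a price function $\eta:L\to\Int$, a cost function $f_\ell$ for each $\ell\in L_T$, and finitely many edges $(\ell,g,Z,\ell')$. Here $\ell\in L$, $g$ is a guard, $Z\subseteq X$, and $\ell'\in L\cup L_T$.
\end{definition}

Fix an integer $M\ge1$ that bounds the constants in the guards. Each $f_\ell$ is a continuous real-valued function on $[0,M]^X$ with finitely many affine pieces, given by rational data. It is extended to $\Real_{\ge0}^X$ by truncating every clock at $M$, so it is bounded and Lipschitz. We do not assume that clocks are bounded. When they are, the truncation is no restriction.

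Two valuations lie in the same \emph{strip} if they satisfy the same constraints $x-y\bowtie k$, for $x,y\in X$ and $k\in\Int$. They lie in the same \emph{region} if they also satisfy the same constraints $x\bowtie k$. No maximal constant is imposed, so there are infinitely many regions. We use the following standard facts (see~\cite{AD94,BBL08}).
\begin{itemize}
\item[(R1)] A region $R$ is the relative interior of a simplex. Its dimension is the number of distinct non-zero fractional parts of the clocks. The vertices of the simplex, called \emph{corners}, are the integer points of the closure $\cl R$. Each clock varies by at most $1$ on $\cl R$.
\item[(R2)] The closure of a region or strip is obtained by making its constraints non-strict, and is a union of regions.
\item[(R3)] Resetting $Z$ maps a region $R$ onto a region $R[Z{:=}0]$.
\item[(R4)] If $v,v_1$ lie in the same region and $t>0$, then $v+t$ and $v_1+t_1$ lie in the same region for some $t_1>0$.
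\end{itemize}

\section{Robust Semantics}

An RPTA is a priced timed automaton played under the following rules. As in~\cite{BMS13,GKMT15}, proposed delays are at least $\delta$.

\begin{definition}[Excess semantics]
Let $\delta>0$. A \emph{$\delta$-play} starts in the state $(\ell_0,\zero)$. In a state $(\ell,\nu)$ with $\ell\in L$, the controller proposes a delay $t\ge\delta$ and an edge $(\ell,g,Z,\ell')$ such that $\nu+t$ satisfies $g$. The perturbator chooses $\varepsilon\in[-\delta,\delta]$. The play moves to $(\ell',(\nu+t+\varepsilon)[Z{:=}0])$, and its \emph{accumulated cost} grows by $\eta(\ell)(t+\varepsilon)$. A play ends when it reaches a state $(\ell,\nu)$ with $\ell\in L_T$. Its cost is then its accumulated cost plus $f_\ell(\nu)$.
\end{definition}

A \emph{strategy} $\sigma$ maps histories to proposals. We write $\Cost^\delta(\sigma)$ for the supremum of the costs of the $\delta$-plays compatible with $\sigma$. It is $+\infty$ if one of these plays is infinite or reaches a non-target state in which $\sigma$ makes no legal proposal. Let $\OptCost^\delta=\inf_\sigma\Cost^\delta(\sigma)$. Decreasing $\delta$ keeps proposals legal and removes perturbations, so it cannot increase either quantity. We can thus define the \emph{limit-cost} of $\sigma$ and the \emph{optimal limit-cost} of $\A$ by
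\[
\LimCost(\sigma)=\lim_{\delta\to0}\Cost^\delta(\sigma),\qquad
\OptLim(\A)=\inf_\sigma\LimCost(\sigma)=\lim_{\delta\to0}\OptCost^\delta .
\]
Given $\A$ and a rational $K$, we consider two questions.
\begin{itemize}
\item \emph{Limit-strategy upper-bound problem}: is there a strategy $\sigma$ with $\LimCost(\sigma)\le K$?
\item \emph{Limit-value upper-bound problem}: is $\OptLim(\A)\le K$?
\end{itemize}
The first question turns into the second if the controller is told $\delta$. Indeed, $\OptLim(\A)\le K$ holds exactly when some family $(\sigma_\delta)_{\delta>0}$ satisfies $\limsup_{\delta\to0}\Cost^\delta(\sigma_\delta)\le K$.

\begin{theorem}[Known results]
The limit-strategy upper-bound problem is undecidable for RPTA with $10$ clocks~\cite{BMS13}. It remains so with $5$ clocks, prices in $\{0,1\}$ and zero target costs~\cite{GKMT15}.
\end{theorem}

We call $\A$ \emph{bounded below} if there are $B\ge0$ and $\delta_1>0$ such that, for all $\delta\le\delta_1$, every finite $\delta$-play has accumulated cost at least $-B$. This holds if all prices are non-negative. It also holds under the assumptions of~\cite{GKMT15}, namely that clocks (and hence delays) are bounded and that no traversal of a cycle has negative cost. In that case a play splits into cycles and at most $|L|$ further steps. We prove the following two theorems.

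\begin{theorem}\label{thm:undec}
The limit-strategy and limit-value upper-bound problems are both undecidable for RPTA with $4$ clocks, prices in $\{0,1\}$ and zero target costs. This holds even with bounded clocks and $K=15$.
\end{theorem}

\begin{theorem}\label{thm:dec}
Let $\A$ be an RPTA that is bounded below and has at most $3$ clocks. Then $\OptLim(\A)$ is rational or $+\infty$, and it can be computed from $\A$. In particular, the limit-value upper-bound problem is decidable for such automata.
\end{theorem}

The algorithm needs neither $B$ nor $\delta_1$. For strategies that do not know $\delta$, Theorem~\ref{thm:dec} answers the limit-strategy problem for every $K\neq\OptLim(\A)$. It does not tell whether such a strategy attains the optimum.

\section{Undecidability with 4 Clocks}\label{sec:undec}

We reduce from the halting problem of deterministic two-counter machines started with both counters zero~\cite{Min67}. An instruction either increments a counter, or tests a counter and decrements it if it is positive, or halts.

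Several ingredients are known. Punishing a wrong delay through the cost goes back to~\cite{BBR05,BBM06}. Reading a choice from the sign of a perturbation is due to~\cite{BMS13} and is also used in~\cite{GKMT15}. An exit that becomes cheaper as the simulation proceeds appears in~\cite{BJM15}. We take the encoding by powers of $2$, $3$ and $5$, and the zero test by repeated multiplication, from~\cite{GOV25}. What we add is an implementation under perturbation that uses only two auxiliary clocks.

\subsection{Modules for register games}

A \emph{register game} is played on a finite graph with two registers $x,y$. There are four kinds of vertices.
\begin{itemize}
\item At a \emph{guess} vertex the controller assigns a value in $(0,1)$ to a specified register, and the play moves to the unique successor.
\item At a \emph{controller} vertex the controller selects a successor.
\item At a \emph{perturbator} vertex the perturbator selects one of three successors, not necessarily distinct. One of them is marked as the \emph{default}.
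\item At a \emph{terminal} the play ends with payoff $\alpha x+\beta y+\gamma$, where $\alpha,\beta,\gamma$ are integers and $\gamma':=\gamma-\max(-\alpha,0)-\max(-\beta,0)\ge0$.
\end{itemize}
A play that reaches no terminal has payoff $+\infty$. We require that a register is assigned before a payoff uses it, and that every cycle assigns both registers.

From a register game $\G$ we build an RPTA $\A_\G$ with clocks $x,y,z,w$ and zero target costs, using the modules in Figure~\ref{fig:modules}. Every module is entered with $z=w=0$. Its nominal duration is $2$ for Choice and $1$ otherwise. For each register $r\in\{x,y\}$, the locations record its \emph{age} $k_r$. This is the nominal time from the start of the last module that assigned $r$ (or from the start of the play) to the start of the current module. Ages are bounded by the condition on cycles, so $\A_\G$ is finite. Its clocks are bounded too, because delays are bounded and each clock is reset within a bounded number of edges.

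\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.8}
\begin{array}{ll}
\text{Select:} & (0)\xrightarrow{\ z=1,\ \{z,w\}\ }\qquad\text{one edge for each successor}\\
\text{Guess}(r)\text{:} & (0)\xrightarrow{\ 0<z<1,\ \{r\}\ }(0)\xrightarrow{\ z=1,\ \{z,w\}\ }\\
\text{Choice:} & (0)\xrightarrow{\ z=1,\ \{w\}\ }(0)\xrightarrow{\ z=2\,\wedge\,w\bowtie1,\ \{z,w\}\ }\qquad\text{for each }{\bowtie}\in\{<,=,>\}\\
\text{Pay}(r,p)\text{:} & (p)\xrightarrow{\ r=k_r,\ \emptyset\ }(1-p)\xrightarrow{\ z=1,\ \{z,w\}\ }\qquad\text{where }p\in\{0,1\}\\
\text{Unit:} & (1)\xrightarrow{\ z=1,\ \{z,w\}\ }
\end{array}
\]
\caption{The modules. A location is shown by its price, and an edge by its guard and resets.}
\label{fig:modules}
\end{figure}

Controller vertices use Select and guess vertices use Guess. The guessed value is the first delay of the module. Perturbator vertices use Choice, and the edge with $w=1$ leads to the default successor. If the first edge of Choice is perturbed by $\varepsilon$, then $w=1-\varepsilon$ when $z=2$. The sign of $\varepsilon$ therefore determines the successor.

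A terminal becomes a chain of modules that ends in a target. The chain has $|\alpha|$ copies of Pay$(x,p)$, with $p=1$ if $\alpha>0$ and $p=0$ otherwise. These are followed by $|\beta|$ corresponding modules for $y$, and by $\gamma'$ copies of Unit.

\begin{lemma}\label{lem:modules}
\leavevmode
\begin{enumerate}
\item Suppose that the controller has a strategy in $\G$ with finitely many plays, each of payoff at most $c<\infty$. Then $\LimCost(\sigma)\le c$ for some strategy $\sigma$ in $\A_\G$.
\item Let $0<\delta<1$ and $\Cost^\delta(\sigma)<\infty$. The perturbator can carry out any of its strategies in $\G$ against $\sigma$, in such a way that the cost of the resulting $\delta$-play equals the payoff. It uses no perturbation before it first selects a non-default successor.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with part 2. The perturbator perturbs only the first edge of Choice, by $-\delta$, $0$ or $\delta$. That edge resets only $w$, so every module has exactly its nominal duration. If register $r$ holds the value $a$, then clock $r$ reads $k_r-a$ at the start of a module. Hence Pay$(r,1)$ costs $a$ and Pay$(r,0)$ costs $1-a$. The chain of a terminal costs exactly its payoff, and all earlier locations have price $0$.

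For part 1, let $\sigma$ copy the guesses and selections of the given strategy. Elsewhere it proposes the delay dictated by the equality guard, together with the edge that is then enabled. This does not depend on $\delta$. There are $n$ and $\theta>0$ such that all plays of the given strategy correspond to at most $n$ edges and all guesses lie in $[\theta,1-\theta]$. Each proposed time is the time of an earlier reset plus a constant. By induction, the $i$th edge is taken within $i\delta$ of its nominal time. Nominal delays are at least $\theta$, so all proposals are legal when $\delta\le\theta/(2n+1)$. The cost then differs from the payoff by at most $2n^2\delta$.
\end{proof}

\subsection{Multiplication and test}

One register holds the current value $a$, and the other receives the next value $b$. We use two copies of the graph, so that the registers can exchange these roles.

Let $\rho=u/v$ with positive integers $u\le5$ and $v\le15$. In $\Mul(\rho)$ the controller guesses $b$. The perturbator may then stop at either of the terminals $15\pm(vb-ua)$. By default the play continues with $b$ as the current value. Thus the perturbator can obtain at least $15+|b-\rho a|$, and both terminals pay $15$ if $b=\rho a$.

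For $F\subseteq\{2,3,5\}$ let
\[
V_F=\Bigl\{\tfrac1{5m}: m\ge1\text{ is an integer whose prime factors lie in }F\Bigr\}.
\]
A positive number outside $V_F$ has positive distance from $V_F$. In $\Test(F)$ the controller has two options. It can pick $p\in F$, play $\Mul(p)$ and return to $\Test(F)$. Or it can stop, and the perturbator then chooses between the terminals $15\pm(5a-1)$.

\begin{lemma}\label{lem:test}
Let $\Test(F)$ be entered with value $a$. If $a\in V_F$, the controller has a strategy with finitely many plays, all of payoff $15$. If $\dist(a,V_F)\ge d>0$, the perturbator can ensure a payoff of at least $15+d$.
\end{lemma}

\begin{proof}
If $a=1/(5m)\in V_F$, the controller multiplies exactly by the prime factors of $m$ and then stops.

In the second case, the perturbator stops in $\Mul(p)$ whenever $|b-pa|\ge d$. Since $V_F/p\subseteq V_F$, we have $\dist(pa,V_F)\ge pd\ge2d$. So if the play continues, then again $\dist(b,V_F)\ge d$. If the controller ever stops, then $|5a-1|\ge5d$, because $1/5\in V_F$.
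\end{proof}

\subsection{Complete Reduction}

Let $p_1=2$ and $p_2=3$. If the counters are $c_1,c_2$ after $n$ steps of the machine, put $a_n=2^{-c_1}3^{-c_2}5^{-(n+1)}$. An increment instruction has one transition and a test instruction has two. To each transition on counter $i$ we attach a pair $(\rho,F)$:
\[
\begin{array}{l|ccc}
 & \text{increment} & \text{decrement} & \text{counter is zero}\\ \hline
\rho & 1/(5p_i) & p_i/5 & 1/5\\
F & \{2,3,5\} & \{2,3,5\} & \{2,3,5\}\setminus\{p_i\}
\end{array}
\]
In all cases $\rho\le3/5$. After $n$ steps, a transition of the current instruction is enabled if and only if $\rho a_n\in V_F$, and then $\rho a_n=a_{n+1}$.

The register game starts with $\Mul(1/5)$, using the constant $1$ in place of $a$, and goes to the first instruction. Each instruction is a controller vertex, at which the controller selects one of its transitions. The players then play $\Mul(\rho)$. After that the perturbator either enters $\Test(F)$ or, by default, moves to the next instruction. We complete the game in two ways.
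\begin{itemize}
\item In $\G_1$, the halting instruction leads to a terminal with payoff $15$.
\item In $\G_2$, every instruction, including the halting one, lets the controller exit with payoff $15+a$.
\end{itemize}
Every cycle contains a positive even number of multiplications, so it assigns both registers. The payoffs satisfy $\gamma'\ge0$ because $u,v\le15$.

\begin{lemma}\label{lem:strategy}
The machine halts if and only if $\A_{\G_1}$ has a strategy with limit-cost at most $15$.
\end{lemma}

\begin{proof}
Suppose that the machine halts. The controller takes enabled transitions, multiplies exactly, and answers tests as in Lemma~\ref{lem:test}. This strategy has finitely many plays, all of payoff $15$, so Lemma~\ref{lem:modules}(1) applies.

Suppose that the machine does not halt, and let $\sigma$ have finite limit-cost. The unperturbed play compatible with $\sigma$ reaches a target. It follows default successors only, so it passes through the halting instruction. It therefore contains a first error, which is either an inexact guess or a disabled transition followed by an exact guess.

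The perturbator follows this play up to the error. In the first case it stops in that multiplication, and in the second case it enters the test. This ensures a payoff of at least $15+d$, where $d>0$ depends only on the unperturbed play and not on $\delta$. By Lemma~\ref{lem:modules}(2), $\LimCost(\sigma)\ge15+d$.
\end{proof}

\begin{lemma}\label{lem:value}
The machine does not halt if and only if $\OptLim(\A_{\G_2})\le15$.
\end{lemma}

\begin{proof}
If the machine does not halt, the controller can simulate $n$ steps exactly and then exit. By Lemma~\ref{lem:modules}(1), $\OptLim(\A_{\G_2})\le15+5^{-(n+1)}$ for every $n$.

Suppose that the machine halts after $n_0$ steps. Let $d>0$ be the minimum of $a_{n_0}$ and of the distances $\dist(\rho a_n,V_F)$, taken over $n<n_0$ and the disabled transitions of the instruction reached after $n$ steps. Outside the tests, the perturbator stops whenever $|b-\rho a|\ge d/5$, and obtains at least $15+d/5$.

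As long as this does not happen and only enabled transitions are taken, the current value stays within $d/2$ of $a_n$, because $\frac35\cdot\frac d2+\frac d5=\frac d2$. An exit therefore pays at least $15+a_n-d/2\ge15+d/2$. After a disabled transition, the same estimate gives $\dist(b,V_F)\ge d/2$, and the perturbator obtains at least $15+d/2$ in the test. By Lemma~\ref{lem:modules}(2), $\OptLim(\A_{\G_2})\ge15+d/5$.
\end{proof}

Lemmas~\ref{lem:strategy} and~\ref{lem:value} prove Theorem~\ref{thm:undec}.

\section{Decidability of Three-clock RPTA}\label{sec:dec}

Without the clock $y$, the modules above still implement the game in which the controller guesses $x$ and the perturbator chooses between the payoffs $x$ and $1-x$. Its optimal limit-cost is $1/2$. So with three clocks the controller cannot be confined to corners of regions.

Let $\A$ be bounded below. We apply three transformations, each of which preserves the infimum of the costs. The first replaces strategies by finite trees, called plans, in which $\delta$ no longer occurs. The second bounds the distance between consecutive branchings of a plan. The third bounds the number of branchings along a branch. Finitely many linear programs then remain.

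\subsection{Transformation 1: strategies to plans}

This step works for any number of clocks. We keep track of the region of a \emph{nominal} valuation, which ignores perturbations, and of the strip of the actual valuation. Regions adjacent to the one proposed are also central to the qualitative analysis of~\cite{BMS12}.

A \emph{position} is a triple $(\ell,D,R)$, where $\ell\in L\cup L_T$, $D$ is a strip, and $R\subseteq\cl D$ is a region of non-negative valuations. The initial position consists of $\ell_0$, the strip of $\zero$, and $\{\zero\}$. For a region $R'\subseteq\cl D$, define the finite set
\[
\Near(D,R')=\{\,r: r\text{ is a region},\ r\subseteq D,\ R'\subseteq\cl r\,\}.
\]
A \emph{move} from $(\ell,D,R)$ is a pair $(e,R')$, where $e=(\ell,g,Z,\ell')$ is an edge and $R'$ is a region, such that
\begin{itemize}
\item $v+t\in R'$ for some $v\in R$ and $t>0$, and
\item some region in $\Near(D,R')$ satisfies $g$.
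\end{itemize}
Its \emph{outcomes} are the positions $(\ell',D',R'[Z{:=}0])$, where $D'$ is the strip containing $r[Z{:=}0]$ for some $r\in\Near(D,R')$. Here $r$ need not satisfy $g$. All outcomes of a move have the same location and the same region. A move with more than one outcome is \emph{branching}.

\begin{lemma}\label{lem:dim}
The region of the outcomes of a branching move has dimension at most $|X|-2$.
\end{lemma}

\begin{proof}
The strip of $r[Z{:=}0]$ is $D$ if $Z=\emptyset$. Otherwise it is determined by $D$ and by how the clocks outside $Z$ compare with the integers on $r$. A clock that is not an integer on $R'$ lies in the same open unit interval on all $r\in\Near(D,R')$. So a branching move has $Z\neq\emptyset$, and some clock outside $Z$ is an integer on $R'$. Thus two clocks are integers on $R'[Z{:=}0]$, and (R1) applies.
\end{proof}

A \emph{path} is a sequence $q_0\tau_1q_1\cdots\tau_kq_k$ in which $\tau_i=(e_i,R_i')$ is a move from $q_{i-1}$ with outcome $q_i$. Let $\ell_{i-1}$ be the source of $e_i$ and let $Z_i$ be its reset set. A \emph{schedule} of the path consists of a valuation $v_0$ in the closure of the region of $q_0$ and of delays $t_1,\dots,t_k\ge0$ such that
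\[
v_{i-1}+t_i\in\cl{R_i'},\qquad\text{where }v_i=(v_{i-1}+t_i)[Z_i{:=}0].
\]
Its cost is $\sum_i\eta(\ell_{i-1})t_i$.

A \emph{plan} is a finite tree whose nodes carry positions. The root carries the initial position, and the leaves carry positions at targets. Every other node also carries a move, and has one child for each outcome. A \emph{schedule} of a plan assigns a delay to each non-leaf node so that every branch becomes a scheduled path. Its cost is the maximum, over all branches, of the cost of the branch plus the target cost of its last valuation.

\begin{lemma}\label{lem:plans}
Let $\A$ be bounded below, with constant $B$.
\begin{enumerate}
\item Every scheduled path from the initial position costs at least $-B$.
\item $\OptLim(\A)$ is the infimum of the costs of scheduled plans, where $\inf\emptyset=+\infty$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:plans}.

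\subsection{Transformation 2: plans to plans with short segments}

\paragraph{Translations.} A clock is \emph{large} in $R$ if it is at least $M+1$ on $\cl R$. For $h\in\Int^X$, the positions $q=(\ell,D,R)$ and $q+h=(\ell,D+h,R+h)$ are \emph{similar} if every clock $x$ with $h(x)\neq0$ is large in both $R$ and $R+h$. This is an equivalence relation. Every class has a member with $\cl R\subseteq[0,M+2]^X$, so the number $N$ of classes is finite and computable.

A scheduled path or subtree starting at $q$ has a \emph{translate} starting at any similar position $q+h$. We obtain it by adding $h(x)$ to each clock $x$ until that clock is first reset. Guards and target costs do not distinguish values above $M$. Hence translation preserves edges, delays, costs and the number of outcomes of each move.

A move $(e,R')$ from a position with region $R$ is \emph{short} if $v\in\cl R$ and $v+t\in\cl{R'}$ imply $t\le M+5$. Each position has finitely many short moves, and they can be listed.

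\begin{lemma}\label{lem:short}
Every scheduled plan can be replaced by one that has only short moves and no larger cost.
\end{lemma}

\begin{proof}
By (R1), any two delays leading from $\cl R$ to $\cl{R'}$ differ by at most $2$. It thus suffices to make all delays smaller than $M+3$.

Consider a node with location $\ell$, move $(e,R')$ and delay $t\ge M+3$. For every integer $j\ge-1$, all clocks are large in $R'+j$. So $(e,R'+j)$ is a move as well, it admits the delay $t+j$, and its outcomes are similar to those of $(e,R')$. Letting $j\to\infty$, Lemma~\ref{lem:plans}(1) gives $\eta(\ell)\ge0$. We take $j=-1$ and translate the subtrees below the node. This does not increase the cost. It lowers one delay by $1$ and keeps the others, so finitely many repetitions suffice.
\end{proof}

A scheduled plan with only short moves is \emph{minimal} if no such plan has fewer nodes and no larger cost. By Lemmas~\ref{lem:plans} and~\ref{lem:short}, $\OptLim(\A)$ is the infimum of the costs of minimal plans.

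\paragraph{Corner matrices.} Let $\pi$ be a path from $q$ to $q'$. For corners $u$ of $q$ and $u'$ of $q'$, let $C_\pi(u,u')$ be the least cost of a schedule from $u$ to $u'$ with integer delays, or $+\infty$ if there is none. Let $v,v'$ lie in the closed regions of $q,q'$. A \emph{coupling} of $v$ and $v'$ is a non-negative matrix $\mu(u,u')$ whose row sums are the barycentric coordinates of $v$ and whose column sums are those of $v'$. We put $0\cdot\infty=0$.

\begin{lemma}\label{lem:corner}
\leavevmode
\begin{enumerate}
\item The least cost of a schedule of $\pi$ from $v$ to $v'$ is the minimum of $\sum_{u,u'}\mu(u,u')C_\pi(u,u')$ over all couplings $\mu$ of $v$ and $v'$.
\item There are integers $d(q,u)$, defined for the positions $q$ reachable from the initial position and their corners $u$, with the following properties. They are invariant under similarity, and every path $\pi$ from a reachable position $q$ to $q'$ satisfies
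\[
\widehat C_\pi(u,u'):=C_\pi(u,u')+d(q,u)-d(q',u')\ \ge\ 0 .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:corner}. It combines the corner-point abstraction~\cite{BBL08}, the rounding of time stamps from~\cite{HMP92}, and the usual reweighting by shortest distances~\cite{Joh77}.

\paragraph{Segments.} From now on let $|X|\le3$. Cut every branch of a plan after each branching move, and call the resulting paths \emph{segments}. A segment is \emph{inner} if its last move is branching. Only the last segment of a branch can fail to be inner. By Lemma~\ref{lem:dim}, every segment starts in a region with at most two corners, and every inner segment also ends in one.

We shorten plans by \emph{grafting}. Let $\xi$ be a node and let $\xi'$ be a non-leaf node below it. Suppose that a scheduled path $\pi$ has the following properties.
\begin{itemize}
\item It starts from the position and valuation of $\xi$, and only its last move may be branching.
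\item Its last move, together with the position from which it is played, is a translate of that of $\xi'$. Its last valuation is the corresponding translate of the valuation at the children of $\xi'$.
\item It costs no more than the plan accumulates between $\xi$ and the children of $\xi'$.
\end{itemize}
Replace the subtree at $\xi$ by $\pi$, and attach to the outcomes of its last move the translates of the subtrees at the children of $\xi'$. Every new branch costs at most as much as an old branch through $\xi'$. The result is therefore a scheduled plan of no larger cost.

\begin{lemma}\label{lem:length}
Every segment of a minimal plan has at most $4^8N$ moves.
\end{lemma}

\begin{proof}
Let $\pi=q_0\tau_1\cdots\tau_kq_k$ be a segment with $k>4^8N$. The matrix $C_\pi$ has at most $2\cdot4$ entries. Fix an optimal integer schedule for each finite entry. At each position, each of these schedules is at one of at most four corners. So there are $i<j<k$ such that $q_i$ and $q_j$ are similar and each fixed schedule visits corresponding corners of the two.

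Remove the part of $\pi$ between $q_i$ and $q_j$, and translate the remainder. Call the result $\pi'$. By Lemma~\ref{lem:corner}(2), the part removed from each fixed schedule has non-negative cost. Hence $C_{\pi'}\le C_\pi$ entrywise, when the final corners are identified by translation. By Lemma~\ref{lem:corner}(1), $\pi'$ has a schedule with the same first valuation as the segment, the translated last valuation, and no larger cost. Grafting it contradicts minimality.
\end{proof}

\subsection{Transformation 3: bounding the number of segments}

The preceding argument changes the valuations inside a segment. It cannot be applied across a branching, since the other children depend on the valuation there. We use the following lemma instead. Its induction on rates is inspired by the treatment of the cheapest location of a one-clock game in~\cite{BLMR06}. Unlike a clock, our parameter can move in both directions, and a step can be costly even if the parameter does not move.

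For $C:\{0,1\}^2\to[0,\infty]$ and $a,b\in[0,1]$, put
\[
\Gamma_C(a,b)=\int_0^1 C\bigl([s<a],[s<b]\bigr)\,ds ,
\]
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

\begin{lemma}[Shortcut]\label{lem:shortcut}
Let $a_0,\dots,a_m\in[0,1]$ and $C_1,\dots,C_m:\{0,1\}^2\to[0,\infty]$. Suppose that the indices $1,\dots,m$ are coloured with $n$ colours, and that the colour of $k$ determines $C_k$ and the sign of $a_k-a_{k-1}$. If $m>n2^n$, then there are $i<j$ of the same colour with
\begin{equation}\label{eq:shortcut}
\Gamma_{C_i}(a_{i-1},a_j)\le\sum_{k=i}^j\Gamma_{C_k}(a_{k-1},a_k).
\end{equation}
\end{lemma}

\begin{proof}
Assume that there is no such pair. Call $k$, and its colour, \emph{rising}, \emph{flat} or \emph{falling} according to the sign of $a_k-a_{k-1}$. Let $I_k$ be the closed interval between $a_{k-1}$ and $a_k$.

\emph{Step 1. Let $i<j$ have the same rising colour, and let $a_{i-1}\le a_j$. Then there are a point $s$ with $a_i\le s<a_{j-1}$ and a rising index $k$ with $i<k<j$ such that $s\in I_k$ and $C_k(0,1)<C_i(0,1)$.}

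Since \eqref{eq:shortcut} fails, at some $s\in[0,1)$ the integrand on the left exceeds the sum of the integrands on the right. In particular it exceeds each of them. If $s<a_{i-1}$, the left integrand is $C_i(1,1)$, which is also the $i$th integrand on the right. If $s\ge a_j$, it is $C_i(0,0)$, which is the $j$th. So $a_{i-1}\le s<a_j$, and the left integrand is $C_i(0,1)$. This is the $i$th integrand if $s<a_i$, and the $j$th if $s\ge a_{j-1}$. Hence $a_i\le s<a_{j-1}$. Some $k$ strictly between $i$ and $j$ then satisfies $a_{k-1}\le s<a_k$. Its integrand is $C_k(0,1)$, which must be smaller than $C_i(0,1)$.

\emph{Step 2. Intervals of the same colour are disjoint.}

If rising intervals $I_i,I_j$ of the same colour meet, then $a_{i-1}\le a_j$ and $a_{j-1}\le a_i$, which contradicts Step 1. The falling case is symmetric: replace every $a_k$ by $1-a_k$, and exchange $0$ and $1$ in the arguments of every $C_k$. In the flat case $a_i=a_j$, so the left side of \eqref{eq:shortcut} is the first term on its right side.

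\emph{Step 3. If there are $n_+$ rising colours, then every strictly increasing subsequence of $(a_k)$ has at most $2^{n_+}$ terms.}

A \emph{ladder} of length $p$ consists of rising indices $k_1<\dots<k_p$ and points $s_1<\dots<s_p$ with $s_l\in I_{k_l}$. Number the rising colours $1,\dots,n_+$ in non-decreasing order of $C(0,1)$. Let $\Lambda(c)$ be the largest length of a ladder whose colours are at most $c$, so that $\Lambda(0)=0$.

In such a ladder, at most $\Lambda(c-1)$ indices have colour below $c$. Let $i_1<\dots<i_p$ be those of colour $c$. Their intervals are disjoint by Step 2, and so they are ordered from left to right. For each $l<p$, Step 1 gives a rising index between $i_l$ and $i_{l+1}$, of colour below $c$, whose interval contains a point of $[a_{i_l},a_{i_{l+1}-1})$. These indices and points form a ladder of length $p-1$. Thus $p\le\Lambda(c-1)+1$, and $\Lambda(c)\le2\Lambda(c-1)+1$. It follows that $\Lambda(n_+)\le2^{n_+}-1$.

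A subsequence $a_{j_0}<\dots<a_{j_p}$ gives a ladder of length $p$. Take $s_l=a_{j_{l-1}}$, and choose $k_l\in(j_{l-1},j_l]$ with $a_{k_l-1}\le s_l<a_{k_l}$. This proves Step 3.

By symmetry, strictly decreasing subsequences have at most $2^{n_-}$ terms, where $n_-$ is the number of falling colours. By the Erd\H{o}s--Szekeres theorem~\cite{ES35}, the number of distinct values in a sequence is at most the product of the lengths of its longest strictly increasing and strictly decreasing subsequences. So $(a_k)$ takes at most $2^n$ values. By Step 2, each value occurs at most $n$ times among $a_1,\dots,a_m$. Hence $m\le n2^n$.
\end{proof}

Up to translation, there are finitely many paths with at most $4^8N$ moves, all of them short. Let $n$ be $12$ times their number. It can be computed from $\A$.

\begin{lemma}\label{lem:count}
A branch of a minimal plan has at most $n2^n$ inner segments.
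\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_m$ be the inner segments of the branch, where $\pi_k$ leads from position $q_{k-1}$ and valuation $v_{k-1}$ to position $q_k$ and valuation $v_k$. Name the corners of $q_k$ as $u_k^0,u_k^1$, listing the same corner twice if there is only one. Write $v_k=(1-a_k)u_k^0+a_ku_k^1$ with $a_k\in[0,1]$. Put
\[
C_k(\alpha,\beta)=\widehat C_{\pi_k}(u_{k-1}^\alpha,u_k^\beta)\ge0,\qquad
\Phi_k(a)=(1-a)\,d(q_k,u_k^0)+a\,d(q_k,u_k^1).
\]
The \emph{reduced cost} of a schedule of $\pi_k$ from parameter $a$ to parameter $b$ is its cost plus $\Phi_{k-1}(a)-\Phi_k(b)$. By Lemma~\ref{lem:corner}(1), the least reduced cost is the minimum of $\sum\mu(\alpha,\beta)C_k(\alpha,\beta)$ over non-negative $2\times2$ matrices $\mu$ with row sums $(1-a,a)$ and column sums $(1-b,b)$. Listing a corner twice does not change this minimum.

These matrices form a line segment, given by $\max(0,a+b-1)\le\mu(1,1)\le\min(a,b)$. The minimum is attained at one of its ends. At the upper end the sum equals $\Gamma_{C_k}(a,b)$. Exchanging the names $u_k^0,u_k^1$ replaces $b$ by $1-b$ and turns the lower end into the upper end. We can therefore choose the names for $k=1,\dots,m$ in turn so that $\Gamma_{C_k}(a_{k-1},a_k)$ is at most the reduced cost of $\pi_k$ in the plan.

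Colour $k$ by the path $\pi_k$ up to translation, the naming of the corners at its two ends, and the sign of $a_k-a_{k-1}$. There are at most $n$ colours, and the colour determines $C_k$ and $\Phi_k$. Suppose that $m>n2^n$, and take $i<j$ from Lemma~\ref{lem:shortcut}. By \eqref{eq:shortcut}, $\pi_i$ has a schedule from $a_{i-1}$ to $a_j$ whose reduced cost is at most the sum of the reduced costs of $\pi_i,\dots,\pi_j$. The terms $\Phi_k$ in this sum telescope, and $\Phi_i=\Phi_j$. So the same inequality holds for the true costs.

The path $\pi_i$ is a translate of $\pi_j$, and its new schedule ends in the corresponding translate of $v_j$. We can thus graft it in place of $\pi_i\cdots\pi_j$. This removes nodes, which contradicts minimality.
\end{proof}

\subsection{Solving plans of bounded depth}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
By Lemmas~\ref{lem:length} and~\ref{lem:count}, a minimal plan has depth at most $H=4^8N(n2^n+1)$. Hence $\OptLim(\A)$ is the infimum of the costs of scheduled plans that have only short moves and depth at most $H$. There are finitely many underlying plans, and we list them. If there is none, then $\OptLim(\A)=+\infty$.

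The schedules of a fixed plan form a non-empty rational polytope, and all valuations are linear in the delays. Choose for each leaf a closed affine piece of its target cost. Minimize a variable $c$ under three constraints: the delays form a schedule, each leaf valuation lies in the chosen piece, and each branch has total cost at most $c$. This is a linear program with rational data, and it has a rational optimum whenever it is feasible. The least optimum over all plans and choices of pieces is $\OptLim(\A)$.
\end{proof}

\section{Conclusion and Future Work}

Under the excess semantics, four clocks and prices in $\{0,1\}$ make both the limit-strategy and the limit-value problem undecidable for RPTA. With at most three clocks and accumulated costs bounded from below, the optimal limit-cost is computable. Three questions about the three-clock case remain. We do not know how to decide whether a strategy that is not told $\delta$ attains the optimum. Our argument does not cover automata whose accumulated costs are unbounded below. Finally, the depth bound $H$ is very large, and the exact complexity is open.

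\appendix

\section{Proof of Lemma~\ref{lem:plans}}\label{app:plans}

\subsection{Adapted intervals and strict schedules}

A non-empty open interval $I\subseteq\Real$ is \emph{adapted} to a pair of valuations $(\nu,v)$ if, for every clock $x$ and integer $j$, the number $j$ lies below, inside or above the interval $\nu(x)+I$ according as $j<v(x)$, $j=v(x)$ or $j>v(x)$.

\begin{lemma}\label{lem:adapted}
Let $D$ be a strip, let $\nu\in D$ and $v\in\cl D$, and let $R'$ be the region of $v$. If $I$ is adapted to $(\nu,v)$, then the regions of the valuations $\nu+s$ with $s\in I$ are exactly those in $\Near(D,R')$.
\end{lemma}

\begin{proof}
Let $s\in I$, and consider the line segment from $\nu+s$ to $v$, with $v$ omitted. It stays in $D$, because $D$ is convex and relatively open. By adaptedness, no comparison between a clock and an integer changes along it. So it lies in one region, whose closure contains $v$ and hence $R'$.

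Conversely, let $\nu'\in r\in\Near(D,R')$, and let $Y$ be the set of clocks with $v(x)\in\Int$. Since $v\in\cl r$, the value $\nu'(x)$ lies in the same open unit interval as $v(x)$ for $x\notin Y$, and $|\nu'(x)-v(x)|<1$ for $x\in Y$. Since $\nu,\nu'\in D$, the numbers $\nu'(x)-v(x)$ with $x\in Y$ are ordered in the same way as the numbers $\nu(x)-v(x)$, including ties. All the points $v(x)-\nu(x)$ with $x\in Y$ lie in the open interval $I$. So there is $s\in I$ such that $\nu(x)+s-v(x)$ has the sign of $\nu'(x)-v(x)$ for every $x\in Y$. Then $\nu+s\in r$.
\end{proof}

A schedule of a plan, or of a path from the initial position, is \emph{strict} if every delay $t$ is positive and every $v+t$ lies in the region $R'$ of the corresponding move. A strict schedule exists: construct it from the root using (R3) and (R4). A proper convex combination of any schedule with a strict one is strict. So strict schedules are dense among all schedules, and the cost is continuous in the schedule.

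\subsection{From plans to strategies}

Fix a strictly scheduled plan or path from the initial position. For $\theta>0$, put $\kappa_0=0$ and $\kappa_{k+1}=2\kappa_k+2\theta$. The depth is fixed, so every $\kappa_k$ that we use is $O(\theta)$. A state $(\ell,\nu)$ \emph{matches} a node of depth $k$ with position $(\ell,D,R)$ and valuation $v$ if $\nu\in D$ and $\|\nu-v\|_\infty\le\kappa_k$. The initial state matches the root.

Let $(\ell,\nu)$ match a node with move $(e,R')$ and delay $t$. Consider
\[
I=(t-\kappa_k-\theta,\ t+\kappa_k+\theta),\qquad I'=(t-\kappa_k-2\theta,\ t+\kappa_k+2\theta).
\]
The intervals $\nu(x)+I$ and $\nu(x)+I'$ contain $v(x)+t$ and lie within $\kappa_{k+1}$ of it. So for all small $\theta$, and at all nodes, both $I$ and $I'$ are adapted to $(\nu,v+t)$. Lemma~\ref{lem:adapted} gives three facts.
\begin{itemize}
\item[(a)] Some delay in $I$ satisfies the guard of $e$.
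\item[(b)] Taking $e$ after any actual delay in $I'$ leads to a state that matches one of the outcomes.
\item[(c)] Every outcome is matched after some actual delay in $I$.
\end{itemize}

For a path, fix $\delta\le\delta_1$ smaller than half of every scheduled delay. Choose proposals by (a) and actual delays by (c). For small $\theta$ this is a $\delta$-play, and its accumulated cost is within $O(\theta)$ of the cost of the schedule. Letting $\theta\to0$ shows that the schedule costs at least $-B$. By density, this proves part 1.

For a plan, take $\theta=\delta$ and let the controller propose the delays from (a). They are at least $\delta$ when $\delta$ is small, and every perturbed delay lies in $I'$. By (b), the play follows a branch of the plan to a target. Its cost is within $O(\delta)$ of the total cost of that branch. By density, $\OptLim(\A)$ is at most the cost of every scheduled plan.

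\subsection{From strategies to plans}

Let $\delta\le\min(\delta_1,1)$, let $c=\Cost^\delta(\sigma)<\infty$, and let $0<\alpha<\delta/6$. We construct a scheduled plan of cost at most $c+O(\alpha)$. Letting $\alpha\to0$ then completes the proof of part 2.

A \emph{retiming} is a continuous map $\varphi:\Real\to\Real$ with $\varphi(0)=0$ and $\varphi(T+1)=\varphi(T)+1$. We require it to have finitely many linear pieces per period, each with slope in $[0,1+\alpha^2)$. Comparing with the values at $0$ and $1$ gives $|\varphi(T)-T|\le\alpha^2$ for all $T$. In particular, an interval on which $\varphi$ is constant has length at most $2\alpha^2$.

\paragraph{Construction.} We build the tree from the root. To a node of depth $k$ with position $(\ell,D,R)$ we attach a retiming $\varphi$ and a $\delta$-play with $k$ steps that is compatible with $\sigma$ and uses the edges of the path to the node. Let $T_0=0,T_1,\dots,T_k$ be the actual times of its steps. We maintain the following conditions.
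\begin{itemize}
\item The play ends in a state $(\ell,\nu)$ with $\nu\in D$, and all its perturbations have absolute value at most $2\alpha^2$.
\item The delays assigned to the path are $\varphi(T_i)-\varphi(T_{i-1})$, and they form a strict schedule.
\end{itemize}
At the root, $\varphi$ is the identity.

Suppose that $\ell$ is not a target, and let $v\in R$ be the valuation of the node. The strategy makes a legal proposal $(t^*,e)$. Put $T^*=T_k+t^*$ and $S=\varphi(T^*)$, and let $F$ be the compact interval $\varphi^{-1}(S)$.

We first modify $\varphi$ so that it is constant on an open interval $J\supset F$. On each side of $F$, take a short adjacent interval on which $\varphi$ is linear and whose interior contains no point $T_i+j$ with $j\in\Int$. On that interval, replace $\varphi$ by a flat piece next to $F$ and a slightly steeper piece. The new slope stays below $1+\alpha^2$ if the flat piece is short enough. Repeat the change in every period. The result is a retiming with the same values on $F$ and at all $T_i$.

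Assign to the node the delay $t=S-\varphi(T_k)$, which is at least $\delta-2\alpha^2>0$. Let $R'$ be the region of $v+t$. We claim that $J-T_k$ is adapted to $(\nu,v+t)$. Suppose that clock $x$ was last reset at step $i$, with $i=0$ if it was never reset. Then
\[
\nu(x)+(J-T_k)=J-T_i,\qquad v(x)+t-j=S-\varphi(T_i+j)\quad\text{for }j\in\Int .
\]
If the last expression is zero, then $T_i+j\in F\subset J$. If it is positive, then $T_i+j$ lies below $J$, because $\varphi$ is non-decreasing. If it is negative, then $T_i+j$ lies above $J$. This proves the claim.

Since $T^*\in J$ and the proposal is legal, Lemma~\ref{lem:adapted} shows that $(e,R')$ is a move. We assign it to the node. By the same lemma, each outcome arises from some actual time $T_{k+1}\in J$. The perturbation $T_{k+1}-T^*$ has absolute value at most $2\alpha^2\le\delta$, and $\varphi(T_{k+1})=S$. We attach the extended play and the modified retiming to the corresponding child. Both conditions are preserved.

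An infinite branch would give an infinite $\delta$-play compatible with $\sigma$, contradicting $c<\infty$. The tree is finitely branching, so it is finite by K\H{o}nig's lemma. It is thus a scheduled plan.

\paragraph{Cost.} Consider a leaf, with its play and its retiming $\varphi$. Define $\psi$ by
\[
T=(1-\alpha)\varphi(T)+\alpha\psi(T).
\]
Since $(1-\alpha)(1+\alpha^2)<1$, the map $\psi$ is strictly increasing. Moreover $\psi(0)=0$, $\psi(T+1)=\psi(T)+1$, and $|\psi(T)-T|\le\alpha$.

Apply $\psi$ to all proposed and actual times of the play. A guard compares a proposed time with an earlier actual time plus an integer, so all guards remain satisfied. The new proposed delays are at least $\delta-2\alpha\ge\delta/2$. The new perturbations have absolute value at most $2\alpha^2+2\alpha\le\delta/2$. We obtain a $(\delta/2)$-play, whose accumulated cost is at least $-B$.

Let $c_{\rm play}$ be the accumulated cost of the original play, and let $c_{\rm path}$ be the cost of the scheduled branch. Accumulated cost is linear in the times of the steps, so
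\[
c_{\rm play}\ge(1-\alpha)\,c_{\rm path}-\alpha B .
\]
Let $(\ell,\nu)$ be the last state of the play and let $v$ be the valuation of the leaf. Then $c_{\rm play}+f_\ell(\nu)\le c$ and $\|\nu-v\|_\infty\le2\alpha^2$. Since the target costs are bounded and Lipschitz,
\[
c_{\rm path}+f_\ell(v)\le\frac{c-f_\ell(\nu)+\alpha B}{1-\alpha}+f_\ell(v)\le c+O(\alpha).
\]
The implied constant depends only on $\A$, $B$ and $c$, and not on the leaf. \qed

\section{Proof of Lemma~\ref{lem:corner}}\label{app:corner}

\paragraph{Part 1.} The schedules of $\pi$ form a convex set, and the cost and the last valuation are linear on it. Let $\mu$ be a coupling for which the sum is finite. Averaging optimal integer schedules with the weights $\mu(u,u')$ gives a schedule from $v$ to $v'$ whose cost is that sum.

Conversely, take a schedule from $v$ to $v'$. Put $S_0=0$ and $S_i=t_1+\dots+t_i$, and regard each clock $x$ as having been reset at time $-v(x)$. By (R2), every condition on a schedule has the form $S-S'\le j$, where $S,S'$ are two of these times and $j\in\Int$. For $s\in[0,1)$, replacing every time $S$ by $\lfloor S+s\rfloor$ preserves all such conditions. This gives an integer schedule, which leads from a corner to a corner by (R1).

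Since $\int_0^1\lfloor S+s\rfloor\,ds=S$, the original schedule is the average of these integer schedules. Let $\mu(u,u')$ be the measure of the set of $s$ for which the integer schedule leads from $u$ to $u'$. Barycentric coordinates are unique, so $\mu$ is a coupling of $v$ and $v'$. The original cost is at least $\sum\mu(u,u')C_\pi(u,u')$.

\paragraph{Part 2.} Let $d(q,u)$ be the infimum of the costs of integer schedules of paths from the initial position that end at the corner $u+h$ of some position $q+h$ similar to $q$. This is invariant under similarity, and it is at least $-B$ by Lemma~\ref{lem:plans}(1).

It is also finite. A strict schedule of a path to $q$ ends in a valuation whose barycentric coordinates are all positive. By part 1, every corner of $q$ is then reached by an integer schedule. So $d(q,u)$ is an integer, and the infimum is attained.

Take a scheduled path that attains $d(q,u)$. Append to it the translate of an integer schedule of $\pi$ from $u$ to $u'$. This shows that $d(q',u')\le d(q,u)+C_\pi(u,u')$, as required. \qed

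\end{document}
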